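# Limits of Smoothing in a Single Bayesian Belief Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing aims to obtain the accuracy of an average of many belief networks from one network with small parent-sets. We study how far any method can go in this direction. Let $N$ cases be drawn from an arbitrary distribution over $n$ binary variables. A learning algorithm is judged by the expected excess of its divergence over that of the best network with at most $d$ parents per variable. For fixed $d$, averaging is known to achieve an excess of order $n/N$, up to logarithms. We prove that every algorithm returning one network with at most $s$ parents per variable has worst-case excess at least $cn/(s^{3/2}\sqrt N)$, whenever $2\le d\le s\le cn$ and $N\ge s$. Here $c>0$ is an absolute constant. So the number of parents needed to beat the rate $1/\sqrt N$ is linear in $n$, already for $d=2$. When the output and the competing networks all obey a given ordering and $n>2d$, that number is exactly $2d$.

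**Keywords:** Bayesian belief networks, learning, smoothing, model averaging, lower bounds.

## 1 Introduction

A database seldom singles out one network structure. When the purpose of learning is to approximate a distribution, it is therefore attractive to average over structures, as proposed in [Cooper and Herskovits, 1992]. An average of many networks, however, is awkward to reason with. If all structures obey one ordering, their tables can be averaged variable by variable and stored in a single network, in which each parent-set is the union of those involved [Buntine, 1991]. This technique is called smoothing.

In [Bouckaert, 1994], it is pointed out that these unions have to be kept small. The algorithm weighted K2 of that paper does so by averaging over nested parent-sets only, and the algorithm weighted B carries the method over to a search without an ordering. The experiments reported there indicate that smoothing is beneficial. This raises the question whether a better method, perhaps with somewhat larger parent-sets, could deliver the full benefit of averaging in a single network.

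That benefit can be quantified. Suppose that the learned distribution should have a divergence within $\varepsilon$ of that of the best network with at most $d$ parents per variable, where $d$ is fixed and the source of the data is arbitrary. Up to logarithms, $n^2/\varepsilon^2$ cases suffice for selecting one such network [Höffgen, 1993], while $n/\varepsilon$ cases suffice for an average [Bhattacharyya et al., 2024]. The closest earlier lower bound is that of [Bhattacharyya et al., 2021]: for $d=1$, order $n^2/\varepsilon^2$ cases are necessary if the output has to be a tree itself. We know of no published bound of this kind for algorithms that may use more parents than their competitors, which is the freedom that smoothing exploits.

We show that the value of this freedom depends on the ordering. With a fixed ordering, $2d$ parents give the rate of averaging up to logarithms, and $2d-1$ parents do not. Without an ordering, for $2\le d\le s\le cn$ and small $\varepsilon$, any algorithm limited to $s$ parents needs order $n^2/(s^3\varepsilon^2)$ cases. This second statement is the main result. It holds whatever quality measure, search method and estimation method are used, and with unlimited computing time.

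Section 2 fixes the notation. Section 3 constructs the distribution on which the main result rests. Section 4 derives the consequences for learning, and Section 5 lists what remains open. The proofs are collected in the appendix.

## 2 Preliminaries

All variables take the values $\pm1$, and logarithms are natural unless a base is shown. An *$s$-network* is a Bayesian belief network in which every parent-set $\pi_x$ has at most $s$ members. We identify a network with the distribution $Q=\prod_xQ(x|\pi_x)$ that it represents. A network *obeys* an ordering if every parent precedes its child.

For distributions $P$ and $Q$, let $\ell(P,Q)=-E_P\log Q$. The *divergence* is $\operatorname{div}(P,Q)=\ell(P,Q)-H(P)$, where $H$ denotes entropy. Let $\ell_s(P)$ be the minimum of $\ell(P,Q)$ over all $s$-networks. It equals the minimum of $\sum_xH(x|\pi_x)$ over their structures, so it is continuous in $P$.

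A *learning algorithm* maps a database of $N$ independent, complete cases from $P$ to a distribution $\hat Q$, possibly using randomness. Its *excess* is
$$E\,\ell(P,\hat Q)-\ell_d(P),$$
that is, its expected divergence minus the divergence of the best $d$-network. We define
$$R(n,N,d,s)=\inf\ \sup_P\ \big(E\,\ell(P,\hat Q)-\ell_d(P)\big),$$
where the infimum is over the algorithms that always return an $s$-network, and the supremum is over all distributions on $n$ variables. The quantity $R^<(n,N,d,s)$ is defined likewise, except that both the output and the competing $d$-networks obey a given ordering.

Let $h(\mu)$ be the entropy of a variable with mean $\mu$. This function is even, and for $0\le\mu<1$,
$$-h'(\mu)\ge\mu,\qquad \mu^2/2\le\log2-h(\mu)\le\mu^2. \tag{1}$$

A *parity* of $u=(u_1,\dots,u_k)$ is the product of a subset of the $u_i$. Distinct parities are orthonormal when $u$ is uniform. Vectors are multiplied coordinatewise, and $\mathbf 1$ is the all-ones vector. A *circuit* has as its nodes the inputs $u_i$, the constant $1$, and a sequence of gates, each of which is the product of two earlier nodes.

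## 3 Optimal Networks

In [Bouckaert, 1994], it is observed that minimal I-maps cease to be unique, or even equivalent, once no ordering is prescribed. We need a counterpart of this observation for best approximations.

Suppose that two $d$-networks approximate $P$ equally well, with finite divergence, and differ on a case of positive probability. If they obey a common ordering, averaging their tables gives a strictly better $2d$-network, by concavity of the logarithm. The following theorem shows that otherwise there may be no better network until the parent-sets hold a constant fraction of all variables.

**Theorem 3.1** *There are constants $c_1,C_1>0$ such that for every $s\ge2$ there exist a distribution $P_0$ on at most $C_1s$ variables, functions $\varphi,\varphi'$ with values $\pm1$, and numbers $H_0$ and $\rho\in[c_1/\sqrt s,\,1/8]$ with the following property. For all $\alpha,\alpha'\in[0,\rho]$,*
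$$P_{\alpha,\alpha'}=P_0\cdot(1+\alpha\varphi+\alpha'\varphi') \tag{2}$$
*is a distribution, and*
$$\ell_s(P_{\alpha,\alpha'})=\ell_2(P_{\alpha,\alpha'})=H_0+h(\max\{\alpha,\alpha'\}).$$

The proof is in Appendix A.2. The distribution contains two weak dependencies, of strengths $\alpha$ and $\alpha'$. A network with two parents per variable can capture either one. No network with $s$ parents per variable, in any ordering, improves on capturing the stronger one alone.

### 3.1 Construction of the Distribution

For a parity $M$, let $M_j$ be the part of $M$ that involves only $u_1,\dots,u_j$. Thus $M_0=1$ and $M_k=M$. Given a circuit, let $\Gamma_M$ consist of $M_0,\dots,M_k$ and the parities computed by the nodes of the circuit.

**Lemma 3.2** *There is an integer $C_2\ge8$ such that for every $s\ge2$, with $k=C_2s$ and $K=200k$, there exist a circuit with $k$ inputs and $O(k)$ nodes, gates $e_1,\dots,e_K$ that compute distinct parities, and parities $M,M'$ such that:*

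*(i) for all $v,v'\ne\mathbf 1$, at least $K/10$ indices $i$ satisfy $e_i(v)=e_i(v')=-1$;*

*(ii) $M$ is not a product of at most $8s$ members of $\Gamma_{M'}$, and $M'$ is not a product of at most $8s$ members of $\Gamma_M$.*

The proof is in Appendix A.1. Property (i) says that the $e_i$ form an intersecting code [Cohen and Lempel, 1985] with large intersections. Property (ii) implies in particular that $M$ and $M'$ are not constant.

Put
$$\lambda=1-1/K,\qquad \beta=10^{-3}/K,\qquad \rho=10^{-8}/\sqrt K.$$
The variables of $P=P_{\alpha,\alpha'}$ are generated in four stages.

1. Draw $u$ uniformly. Every node of the circuit is a variable.
2. Starting from the constant $z_0=1$, draw $z_i$ with mean $\lambda z_{i-1}+\beta e_i$, for $i=1,\dots,K$.
3. Draw $w$ with mean $z_K/2$, and put $y_j=wM_j$ for $j=0,\dots,k$.
4. Draw $w'$ with mean $y_k(\alpha+\alpha'M')$, and put $y'_j=w'M'_j$ for $j=0,\dots,k$.

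Here $w$ and $w'$ are other names for $y_0$ and $y'_0$. There are $O(s)$ variables in all. Equation (2) holds with $P_0=P_{0,0}$ and
$$\varphi=y_ky'_0=ww'M,\qquad \varphi'=y_ky'_k=ww'MM'.$$
We let $H_0$ be the entropy of the first three stages, whose distribution does not depend on $\alpha,\alpha'$.

The first three stages form a 2-network, because $y_j$ is a function of $y_{j-1}$ and $u_j$. The last chain can be attached at either end. Leaving out the circuit and the arcs that leave it, the two resulting structures are
$$z_1\to\cdots\to z_K\to y_0\to\cdots\to y_k\to y'_0\to\cdots\to y'_k,$$
$$z_1\to\cdots\to z_K\to y_0\to\cdots\to y_k\to y'_k\to\cdots\to y'_0.$$
In the first, give $y'_0$ the mean $\alpha y_k$. In the second, give $y'_k$ the mean $\alpha'y_k$. All other tables are exact. Since $E_PM'=0$, we have $E_P\varphi=\alpha$ and $E_P\varphi'=\alpha'$. So $\ell(P,\cdot)$ takes the values $H_0+h(\alpha)$ and $H_0+h(\alpha')$ on the two networks, and
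$$\ell_s(P)\le\ell_2(P)\le H_0+h(\max\{\alpha,\alpha'\}). \tag{3}$$

Informally, there are three ways in which a network might try to capture both dependencies. It might do so when it generates $w'$, but then it must compute $M'$ from $s$ parents. It might do so when it generates $w$, but then it must compute $M$. Property (ii) excludes both. Finally, it might generate $w$ early and adjust the last undecided bit of $u$ afterwards. The chain of the $z_i$ prevents this. Through that chain, $w$ carries a little evidence about every $e_i$, and by property (i) no small parent-set can take this evidence into account.

## 4 Learning Distributions

We first recall what averaging achieves. Let $Q_t$ be the average over all structures with at most $d$ parents per variable, computed from the first $t$ cases. Each structure $B_S$ has a weight proportional to the Cooper–Herskovits probability $P(B_S,D)$ under a uniform prior, and has the usual table entries $(N_{ijk}+1)/(N_{ij}+2)$.

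**Theorem 4.1** *For every $P$, the excess of $\frac1{N+1}\sum_{t=0}^NQ_t$ is at most*
$$\frac{n\,\big(d\log n+2^d\log(N+2)\big)}{N+1}.$$

This result is not new. It follows from the standard argument for progressive mixtures [Yang and Barron, 1999], and a bound of the same order up to logarithms appears in [Bhattacharyya et al., 2024]. The short proof is included in Appendix A.4.

### 4.1 Smoothing without an Ordering

**Theorem 4.2** *There is a constant $c>0$ such that, whenever $2\le d\le s\le cn$ and $N\ge s$,*
$$R(n,N,d,s)\ \ge\ \frac{c\,n}{s^{3/2}\sqrt N}.$$
*The bound remains valid when only positive distributions $P$ are considered.*

The proof is in Appendix A.3. For fixed $d\ge2$ and large $n$, the theorem has three consequences.

First, every distribution is an $(n-1)$-network, so Theorem 4.1 bounds $R(n,N,d,n-1)$. The least $s$ for which $R(n,N,d,s)=o(1/\sqrt N)$ as $N\to\infty$ therefore lies between $cn$ and $n-1$. The gap shows up at polynomial database sizes. For $N=n^4$, the average has excess $O(n^{-3}\log n)$, while any algorithm limited to $cn$ parents has worst-case excess $\Omega(n^{-5/2})$. To match the average, a single network needs a table with $2^{\Omega(n)}$ rows.

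Second, an algorithm can always ignore cases, so $R$ is non-increasing in $N$. Hence, for $d\le s\le cn$, an excess of $\varepsilon<cn/s^2$ requires at least $c^2n^2/(s^3\varepsilon^2)$ cases. For fixed $s$, this matches up to logarithms the number of cases that suffices for plain selection of a $d$-network [Höffgen, 1993].

Third, Theorem 3.3 of [Bouckaert, 1994] limits the parent-sets of a structure that maximizes the minimum description length (MDL) measure to fewer than $\log_2N$ variables, for $N\ge10$ and a uniform prior. When $d\le\log_2N\le cn$, every algorithm that respects this limit has worst-case excess at least $cn/(\sqrt N(\log_2N)^{3/2})$. This holds however its tables are smoothed.

### 4.2 Smoothing with an Ordering

**Theorem 4.3** *Let $d\ge1$, $n>2d$ and $N\ge2$. For $d\le s<2d$,*
$$R^<(n,N,d,s)\ge\Big\lfloor\frac n{2d+1}\Big\rfloor\frac1{512\sqrt N},$$
*whereas, for an absolute constant $C$,*
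$$R^<(n,N,d,2d)\le\frac{C\,n\,(d\log n+2^d\log N)\log N}{N}.$$

The two parts are proved in Appendices A.3 and A.4. The upper bound is attained by averaging just two tables for each variable, as in the algorithm below.

Let $F_i$ be the set of tables for $x_i$ that have at most $d$ parents, all preceding $x_i$, and entries in $\{1/N,\dots,(N-1)/N\}$. We regard a table $f$ as the function that maps a case to the entry for that case. We write $\hat\ell(f)$ for the mean of $-\log f$ over the database.

---

**Algorithm pair smoothing**

for $i=1,\dots,n$ do
  choose $\hat f\in F_i$ with least $\hat\ell(\hat f)$
  choose $\hat g\in F_i$ with least $2\hat\ell\big((\hat f+\hat g)/2\big)+\hat\ell(\hat g)$
  let $\pi_i$ be the union of the parent-sets of $\hat f$ and $\hat g$
  give $x_i$ the table $(\hat f+\hat g)/2$

---

The estimator used for each variable is a variant of the star algorithm of [Audibert, 2007], which was analyzed for logarithmic loss in [Vijaykumar, 2021]. The fixed weights and the form of the criterion follow ideas in [Kanade et al., 2022] and [Lecué and Rigollet, 2014]. We make no claim about running time.

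## 5 Conclusion

For a single network to converge faster than $1/\sqrt N$ in the worst case, relative to the best $d$-network, exactly $2d$ parents are needed when an ordering is fixed and $n>2d$. Without an ordering, linearly many parents are needed for every fixed $d\ge2$. So weighted K2 can be replaced by a method that keeps parent-sets small and has, up to logarithms, the guarantee of full averaging. For weighted B, no such replacement exists.

These results concern arbitrary sources of data, and the constant in Theorem 4.2 is very small. They are compatible with smoothing being useful on small networks, or on data generated by a sparse network. We have not determined whether the factor $s^{3/2}$ is best possible, and Theorem 4.2 does not cover $d=1$.

## Appendix: Proofs

### A.1 Proof of Lemma 3.2

We use the asymptotically good linear codes with linear-size encoding circuits of [Spielman, 1996]. In our notation, the result reads as follows. *There is a $\delta_0>0$ such that for every $k$ there is a circuit with $k$ inputs and $O(k)$ nodes, with a non-empty list $g_1,\dots,g_L$ of its nodes, such that for each $v\ne\mathbf1$ at least $\delta_0L$ of the values $g_j(v)$ are $-1$.* Message lengths between those of Spielman's family are obtained by fixing surplus inputs to $1$.

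We reduce the bias by taking random products, as in [Naor and Naor, 1993]. Fix $t$ with $(1-\delta_0)^t\le1/10$, and fix three disjoint sets of $\lfloor k/3\rfloor$ inputs. Independently for each $i$, let $e_i$ be a product of $t+3$ independent factors. Each of the first $t$ factors is $1$ with probability $1/2$ and a uniformly chosen $g_j$ otherwise. The last three are uniformly chosen inputs, one from each set. This adds $O(k)$ gates.

For $v\ne\mathbf 1$, each of the first $t$ factors has a mean in $[0,1-\delta_0]$, so $|Ee_i(v)|\le1/10$. By Hoeffding's inequality, $|\sum_ie_i(v)|>K/5$ has probability at most $2\exp(-K/200)=2\exp(-k)$. Two given $e_i$ compute the same parity with probability at most $\lfloor k/3\rfloor^{-3}$. For large $k$, a union bound therefore yields distinct $e_i$ with $|\sum_ie_i(v)|\le K/5$ for all $v\ne\mathbf1$. The number of indices in (i) is then
$$\frac14\sum_i\big(1-e_i(v)-e_i(v')+e_i(vv')\big)\ge\frac14\Big(K-\frac{3K}5\Big)=\frac K{10}.$$

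For (ii), choose $M$ and $M'$ independently and uniformly among the $2^k$ parities. The sets $\Gamma_M$ and $\Gamma_{M'}$ have at most $Ak$ members, for an absolute constant $A\ge1$. So each gives rise to at most $(3Ak/8s)^{8s}=(3AC_2/8)^{8s}$ products of at most $8s$ members. For $C_2$ large, this number is less than $2^{C_2s}/2$. Each half of (ii) then fails with probability less than $1/2$. ∎

### A.2 Proof of Theorem 3.1

We write $E_0$ for expectation under $P_0$. Unmarked expectations and entropies refer to $P=P_{\alpha,\alpha'}$.

Every variable other than the $z_i$ is a parity of $\omega=(u,w,w')$, which ranges over the group $G=\{\pm1\}^{k+2}$. We call these the *parity variables*. The *$u$-part* of such a variable is obtained by dropping the factor $w$ or $w'$. Given $u$, the sequence $z_0,\dots,z_K,w$ is a Markov chain, and for $i<j$,
$$E[z_j\mid u,z_0,\dots,z_i]=\lambda^{j-i}z_i+\beta\sum_{l=i+1}^j\lambda^{j-l}e_l. \tag{4}$$

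The first lemma describes what a small set of variables can reveal.

**Lemma A.1** *Let $f$ be a function of a set $S$ of at most $s+1$ variables, let $\psi$ be a parity of $u$, and let $\eta\in\{1,w,w',ww'\}$. If $E_0[f\psi\eta]\ne0$, then $\psi$ is the product of the $u$-parts of some distinct members of $S$ and at most $s+2$ of the $e_i$. This product has at most $2s+3$ factors.*

**Proof.** By linearity, we may assume that $f$ is the product of a subset of $S$. Let $\psi'$ be the product of the $u$-parts of the parity variables in that subset. Under $P_0$, the variable $w'$ is uniform and independent of $(u,z,w)$, and $E_0[w|u,z]=z_K/2$. Hence $E_0[f\psi\eta]$ is a multiple of $E_0[\psi\psi'\prod_{j\in J}z_j]$ for some $J$ with $|J|\le s+2$.

The conditional expectation $E_0[\prod_{j\in J}z_j\mid u]$ is a polynomial of degree at most $|J|$ in the $e_i$. This follows by induction on $|J|$, applying (4) to the two largest members of $J\cup\{0\}$. By orthogonality, $\psi\psi'$ must equal one of the monomials of this polynomial. ∎

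The entropy of $P$ is $H_0+\bar h$, where $\bar h=\frac12\big(h(\alpha+\alpha')+h(\alpha-\alpha')\big)$. In view of (3), we have to show that every $s$-network has divergence at least
$$\Delta=h(\max\{\alpha,\alpha'\})-\bar h.$$
By (1),
$$\Delta\le\log2-\bar h\le\alpha^2+\alpha'^2\le2\rho^2. \tag{5}$$

Fix an $s$-network $Q$ and an ordering that it obeys. By the chain rule, $\operatorname{div}(P,Q)$ is the sum over all variables $x$ of
$$\operatorname{div}(x)=-E\log Q(x|\pi_x)-H(x\mid\text{variables before }x).$$
This term is the expected divergence between the conditional distribution of $x$ given all earlier variables and $Q(x|\pi_x)$. In particular, it is non-negative.

Let $a$ be the earliest of the $y_j$ in the ordering, and let $b$ be the earliest of the $y'_j$. The next lemma shows that $a$ cannot usefully come early.

**Lemma A.2** *If the parity variables before $a$ do not determine $u$, then $\operatorname{div}(P,Q)>2\rho^2$.*

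**Proof.** Let $x$ be the first variable such that the parity variables up to and including $x$ determine $(u,w)$. It is a parity variable. We bound $\operatorname{div}(x)$ from below.

*The two candidates for $(u,w)$.* By assumption, all parity variables before $a$ equal $1$ at some point of $G$ whose first component is not $\mathbf1$. None of them involves $w$, so we can choose the $w$-component of this point such that $a=1$ as well. Hence $x$ comes after $a$.

Let $W$ be the subgroup of $G$ on which all parity variables before $x$ equal $1$, and let $W'$ be the subgroup of $W$ on which $x=1$. By the choice of $x$,
$$W'\subseteq\{(\mathbf1,1,\pm1)\},\qquad W=W'\cup gW',$$
where $g=(v,\sigma,\sigma')$ satisfies $x(g)=-1$ and $(v,\sigma)\ne(\mathbf1,1)$. If $v=\mathbf 1$, then $a(g)=1$ would force $\sigma=1$. So $v\ne\mathbf1$.

*The likelihood.* Let $z_{j_1},\dots,z_{j_r}$, with $j_1<\dots<j_r$, be the $z$-variables before $x$, where possibly $r=0$. Let $Z$ be the event that they all equal $1$, and put $L(u,w)=P(Z,w\mid u)$. Given $u$, all $K$ of the $z_i$ equal $1$ with probability at least $\lambda^K\ge1/4$. Given $z_K$, each value of $w$ has probability at least $1/4$. Hence
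$$1/16\le L\le1. \tag{6}$$

Put $j_0=0$ and $j_{r+1}=K$. For $l=1,\dots,r+1$, define
$$m_l=j_l-j_{l-1},\qquad X_l(u)=\beta\sum_{j_{l-1}<i\le j_l}\lambda^{j_l-i}e_i(u).$$
By (4) and the Markov property,
$$L(u,w)=\frac{2+w(\lambda^{m_{r+1}}+X_{r+1})}4\prod_{l=1}^r\frac{1+\lambda^{m_l}+X_l}2=L_w\prod_{l=1}^{r+1}\big(1+\theta_l(w)X_l(u)\big). \tag{7}$$
Here $L_w$ does not depend on $u$, and
$$\theta_l(w)=\frac1{1+\lambda^{m_l}}\quad(l\le r),\qquad \theta_{r+1}(w)=\frac w{2+w\lambda^{m_{r+1}}}.$$
For all $l$ and $w$ we have
$$|\theta_l(w)|\le1,\qquad|\theta_l(w)+\theta_l(\sigma w)|\ge1/8. \tag{8}$$
Indeed, the second absolute value is at least $2/3$ unless $l=r+1$ and $\sigma=-1$. In that case it equals $2\kappa/(4-\kappa^2)$ with $\kappa=\lambda^{m_{r+1}}\ge1/4$.

*The conditional distribution of $x$.* For $\omega\in G$, let $p(\omega)$ be the probability that $x=x(\omega)$, given $Z$ and given that the earlier parity variables have their values at $\omega$. The points compatible with these values form two sets of equal size, $\omega W'$ and $\omega gW'$, on which $x$ has opposite values. Moreover,
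$$P(\omega,Z)=2^{-k-1}L(u,w)\big(1+\alpha\varphi(\omega)+\alpha'\varphi'(\omega)\big).$$
So the log-odds $\Lambda=\log\frac p{1-p}$ satisfy
$$\big|\Lambda(\omega)-\log L(u,w)+\log L(uv,\sigma w)\big|\le\log\frac{1+2\rho}{1-2\rho}\le5\rho. \tag{9}$$
From (6) and (9), the odds lie in $[1/27,27]$. We also have $P(\omega,Z)\ge1/(16|G|)$.

*A change that the parents cannot see.* Since $s+1<k$, there is a $v'\ne\mathbf1$ at which the $u$-parts of $x$ and of all its parity parents equal $1$. Let $\tau(u,w,w')=(uv',w,w')$. Let $q(\omega)$ be the probability that the table of $Q$ assigns to $x=x(\omega)$ in the situation that defines $p(\omega)$. Then $q\circ\tau=q$.

Let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on $G$. Pinsker's inequality and the triangle inequality give
$$\operatorname{div}(x)\ge\frac18\|p-q\|^2\ge\frac1{32}\|p-p\circ\tau\|^2\ge\frac1{32\cdot900}\|\Lambda-\Lambda\circ\tau\|^2. \tag{10}$$
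The last step uses that $dp/d\Lambda=p(1-p)\ge1/30$ for odds in $[1/27,27]$.

By (9), the function $\Lambda-\Lambda\circ\tau$ differs by at most $10\rho$ from
$$\log L(u,w)-\log L(uv',w)-\log L(uv,\sigma w)+\log L(uvv',\sigma w).$$
Substitute (7). The constants $\log L_w$ and $\log L_{\sigma w}$ cancel. Since $|X_l|\le\beta K=10^{-3}$, we may apply $|\log(1+t)-t|\le t^2$ to every remaining term.

The linear terms add up to
$$\sum_l\ \sum_{j_{l-1}<i\le j_l}\beta\lambda^{j_l-i}\big(1-e_i(v')\big)\big(\theta_l(w)-e_i(v)\theta_l(\sigma w)\big)\,e_i(u).$$
By Lemma 3.2(i) and (8), for each $w$ at least $K/10$ of the coefficients have absolute value at least $\beta\cdot\frac14\cdot2\cdot\frac18=\beta/16$. The $e_i$ are orthonormal, so this sum has norm at least $\beta\sqrt K/51$.

For the remainders, note that $|X_l|\le\beta m_l$ and $\|X_l\|\le\beta\sqrt{m_l}$. Their total norm is therefore at most
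$$4\sum_l\|X_l^2\|\le4\beta^2\sum_lm_l^{3/2}\le4\beta^2K^{3/2}=0.004\,\beta\sqrt K.$$
Consequently,
$$\|\Lambda-\Lambda\circ\tau\|\ge\Big(\frac1{51}-0.004\Big)\beta\sqrt K-10\rho\ge\frac{10^{-5}}{\sqrt K}.$$
Now (10) gives $\operatorname{div}(x)\ge3\cdot10^{-15}/K>2\rho^2$. ∎

By (5) and Lemma A.2, we may assume from now on that the parity variables before $a$ determine $u$. Write $a=wM_i$ and $b=w'M'_j$. Three cases remain.

**Case 1: $a$ precedes $b$.** The variables before $b$ belong to the first three stages and determine $(u,w)$. So the entropy of $b$ given these variables is $\bar h$. Furthermore,
$$E[b\mid\pi_b]=\alpha\,E_0[wMM'_j\mid\pi_b]+\alpha'\,E_0[wMM'_jM'\mid\pi_b].$$
All $u$-parts in $\pi_b$ lie in $\Gamma_M$. Suppose that neither conditional expectation on the right vanishes identically. By Lemma A.1, both $MM'_j$ and $MM'_jM'$ are then products of at most $2s+3$ members of $\Gamma_M$. So $M'$ is a product of at most $4s+6\le8s$ members, contrary to Lemma 3.2(ii).

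Hence $|E[b|\pi_b]|\le\max\{\alpha,\alpha'\}$, and
$$\operatorname{div}(b)\ge H(b|\pi_b)-\bar h\ge\Delta.$$

**Case 2: $b$ precedes $a$, and $M_i$ is not a product of at most $2s+3$ members of $\Gamma_{M'}$.** All $u$-parts in $\pi_a$ lie in $\Gamma_{M'}$. By Lemma A.1, under $P_0$ the variable $a$ is uniform and independent of $\pi_a$. Since $P\ge(1-2\rho)P_0$,
$$-E\log Q(a|\pi_a)\ge(1-2\rho)\log2.$$
On the other hand, (4) gives $E[w|u]\ge(\lambda^K-\beta K)/2>1/10$. The entropy of $a$ given the earlier variables is thus at most $H(w|u)\le h(1/10)$. By (1) and (5),
$$\operatorname{div}(a)\ge1/200-2\rho>\Delta.$$

**Case 3: $b$ precedes $a$, and $M_i$ is a product of at most $2s+3$ members of $\Gamma_{M'}$.** Let $T$ be the set of variables up to and including $a$, and let $f$ be a function of at most $s+1$ of them. Every $u$-part in $T$, other than that of $a$, lies in $\Gamma_{M'}$, and so does $M'$ itself. If $E_0[f\varphi]$ or $E_0[f\varphi']$ were non-zero, Lemma A.1 would express $M$ as a product of at most $(2s+3)+(2s+3)+1\le8s$ members of $\Gamma_{M'}$. So both expectations vanish.

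It follows that $P$ and $P_0$ have the same marginal on $\{x\}\cup\pi_x$ for every $x\in T$. The tables of these variables define a distribution on $T$, so
$$-\sum_{x\in T}E\log Q(x|\pi_x)=-\sum_{x\in T}E_0\log Q(x|\pi_x)\ge H_{P_0}(T).$$
The set $T$ carries the same information as $u$, $w$, $w'$ and the $z$-variables in $T$. The joint distribution of these, apart from $w'$, is the same under $P$ and $P_0$. The conditional entropy of $w'$ is $\log2$ under $P_0$ and $\bar h$ under $P$. Therefore
$$\sum_{x\in T}\operatorname{div}(x)\ge H_{P_0}(T)-H_P(T)=\log2-\bar h\ge\Delta.$$

In every case $\operatorname{div}(P,Q)\ge\Delta$, which proves Theorem 3.1. ∎

### A.3 The Lower Bounds

That two best approximations slow down learning is a known principle [Lee et al., 1998]. We apply it to independent copies by the method of [Assouad, 1983]. Independent copies were also used for trees in [Bhattacharyya et al., 2021].

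**Lemma A.3** *Suppose that a family of the form (2) on $\nu\le n$ variables, with $0<\rho\le1/8$, satisfies*
$$\ell_s(P_{\alpha,\alpha'})=\ell_d(P_{\alpha,\alpha'})=H_0+h(\max\{\alpha,\alpha'\})$$
*for all $\alpha,\alpha'\in[0,\rho]$. Put $\delta=\min\{\rho/2,\,1/(8\sqrt N)\}$. Then $R(n,N,d,s)\ge\lfloor n/\nu\rfloor\rho\delta/4$. The same holds for $R^<$ if the hypothesis holds for the networks that obey a fixed ordering.*

**Proof.** Let $P^\pm=P_{\rho/2\pm\delta,\,\rho/2\mp\delta}$ and $\ell^*=H_0+h(\rho/2+\delta)$. For an $s$-network $Q$ on the $\nu$ variables, put $r^\pm(Q)=\ell(P^\pm,Q)-\ell^*$. The average of $P^+$ and $P^-$ is $P_{\rho/2,\rho/2}$, and $\ell$ is linear in its first argument. So the hypothesis and (1) give
$$r^\pm(Q)\ge0,\qquad r^+(Q)+r^-(Q)\ge2\big(h(\rho/2)-h(\rho/2+\delta)\big)\ge\rho\delta. \tag{11}$$
Also,
$$\operatorname{div}(P^+,P^-)\le\sum\frac{(P^+-P^-)^2}{P^-}\le\frac{16\delta^2}{1-\rho}\le\frac1{2N}. \tag{12}$$

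Form $m=\lfloor n/\nu\rfloor$ disjoint blocks of $\nu$ variables. In the ordered case, match each block with the family according to the ordering. For $\sigma\in\{+,-\}^m$, let $P^\sigma$ make the blocks independent, with block $j$ distributed as $P^{\sigma_j}$. The remaining variables are independent and uniform. Then $\ell_d(P^\sigma)\le m\ell^*+(n-m\nu)\log2$.

Let $Q$ be an $s$-network on all $n$ variables. Substituting values $\xi$ for the variables outside block $j$ turns the tables of that block into an $s$-network $Q_{j,\xi}$ on the block. By independence, block $j$ contributes $\ell^*+r_j^\sigma(Q)$ to $\ell(P^\sigma,Q)$, where
$$r_j^\sigma(Q)=E_\xi\,r^{\sigma_j}(Q_{j,\xi}).$$
Each remaining variable contributes at least $\log2$. So $\ell(P^\sigma,Q)-\ell_d(P^\sigma)\ge\sum_jr_j^\sigma(Q)$.

Let $\sigma$ and $\sigma'$ differ only in position $j$. They give $\xi$ the same distribution. By (11), $r_j^\sigma(Q)$ and $r_j^{\sigma'}(Q)$ are non-negative with sum at least $\rho\delta$. By (12) and Pinsker's inequality, the two distributions of the database are at total variation distance at most $1/2$, and hence so are those of $\hat Q$. Thus
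$$E_\sigma\,r_j^\sigma(\hat Q)+E_{\sigma'}\,r_j^{\sigma'}(\hat Q)\ge\rho\delta/2.$$
Averaging over $\sigma$ and summing over $j$ shows that some $P^\sigma$ has excess at least $m\rho\delta/4$. ∎

**Proof of Theorem 4.2.** For $2\le d\le s$ we have $\ell_s\le\ell_d\le\ell_2$, so the family of Theorem 3.1 satisfies the hypothesis of Lemma A.3. If $n\ge C_1s$, then $\lfloor n/\nu\rfloor\ge n/(2C_1s)$. Further, $\rho\ge c_1/\sqrt s$, and $N\ge s$ gives $\delta\ge\min\{c_1/2,1/8\}/\sqrt N$. Multiplying these bounds proves the inequality.

For positive distributions, fix an algorithm and a distribution $P$. Let $P^\epsilon$ be the mixture of $P$ and the uniform distribution with weights $1-\epsilon$ and $\epsilon$. Since $-\log\hat Q\ge0$,
$$E_{P^\epsilon}\,\ell(P^\epsilon,\hat Q)\ge(1-\epsilon)^{N+1}E_P\,\ell(P,\hat Q).$$
As $\epsilon\to0$, we have $\ell_d(P^\epsilon)\to\ell_d(P)$. So the supremum of the excess over positive distributions equals that over all distributions. ∎

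**Proof of the lower bound in Theorem 4.3.** Let $P_0$ be uniform on the ordered variables $u_1,\dots,u_{2d},y$. Take
$$\varphi=yu_1\cdots u_d,\qquad\varphi'=yu_{d+1}\cdots u_{2d},\qquad\rho=1/8.$$
Under (2), the $u_i$ are independent and uniform, so they contribute at least $H_0=2d\log2$. A parent-set of $y$ with fewer than $2d$ members misses a factor of one of the two parities. Hence $|E[y|\pi_y]|\le\max\{\alpha,\alpha'\}$, and $y$ contributes at least $h(\max\{\alpha,\alpha'\})$. Equality is attained by giving $y$ the $d$ parents of the stronger parity. Lemma A.3 applies with $\nu=2d+1$ and $\delta\ge1/(16\sqrt N)$. ∎

### A.4 The Upper Bounds

**Proof of Theorem 4.1.** There are at most $n^{dn}$ structures. Let $m(D)$ be the mean over these structures of the Cooper–Herskovits probability of $D$ given the structure. Each parent instantiation with counts $N_1,N_2$ contributes a factor
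$$\frac{N_1!\,N_2!}{(N_1+N_2+1)!}\ge\frac{p^{N_1}(1-p)^{N_2}}{N_1+N_2+1}\qquad\text{for every }p\in[0,1].$$
So, for a database $D$ of $N+1$ cases $\xi_1,\dots,\xi_{N+1}$ and every $d$-network $Q$,
$$\prod_{t=0}^NQ_t(\xi_{t+1})=m(D)\ge n^{-dn}(N+2)^{-n2^d}\prod_{t=0}^NQ(\xi_{t+1}).$$
Take logarithms and expectations, divide by $N+1$, and use the convexity of $\ell(P,\cdot)$. ∎

**Proof of the upper bound in Theorem 4.3.** With an ordering, the parent-sets can be chosen independently of each other. So it suffices to treat one variable. Write $F=F_i$, and note that $|F|\le n^dN^{2^d}$.

Let $f^*$ minimize $-E_P\log f$ over $F$. In any row of a table, round the smaller probability $p$ up to the nearest positive multiple $q$ of $1/N$. The resulting divergence is at most $(q-p)/(1-q)\le3/N$. So $f^*$ is within $3/N$ of the best table with at most $d$ earlier parents.

For $f,g\in F$, define the following functions of a case:
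$$J_{f,g}=\log\frac{f+g}{2\sqrt{fg}}=\log\cosh\Big(\frac12\log\frac fg\Big),\qquad Y_{f,g}=\log\frac{2f^*}{f+g}.$$
A bar denotes the mean over the database. We have $\hat\ell((f+g)/2)=\frac12\hat\ell(f)+\frac12\hat\ell(g)-\bar J_{f,g}$. Therefore $\hat g$ minimizes $\hat\ell((\hat f+g)/2)+\frac12\bar J_{\hat f,g}$ over $g$. Comparing with $g=f^*$ and using $\hat\ell(\hat f)\le\hat\ell(f^*)$, we obtain
$$\bar Y_{\hat f,\hat g}+\tfrac12\big(\bar J_{\hat f,\hat g}+\bar J_{\hat f,f^*}\big)\le0. \tag{13}$$

Put $B=1+\log N$. From $\tanh t\ge t/(1+t)$ for $t\ge0$, we get $\log\cosh t\ge t^2/(2+2|t|)$. Hence $(\log(f/g))^2\le8BJ_{f,g}$. Since $|Y_{f,g}|\le|\log(f^*/f)|+|\log(f/g)|$, it follows that
$$Y_{f,g}^2\le16B\,(J_{f,g}+J_{f,f^*}).$$
With $\eta=1/(32B)$, inequality (13) now shows that for the chosen pair, the sum of $\eta Y+\eta^2Y^2$ over the database is at most zero.

For a fixed pair, $|\eta Y|\le1/2$, so
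$$E_P\exp(-\eta Y-\eta^2Y^2)\le1-\eta E_PY\le\exp(-\eta E_PY).$$
By independence of the cases, the quantity
$$\exp\Big(N\eta E_PY-\sum_{\text{cases}}(\eta Y+\eta^2Y^2)\Big)$$
has expectation at most $1$. Summing over all pairs gives $E\exp(N\eta E_PY_{\hat f,\hat g})\le|F|^2$, where $E_P$ refers to a fresh case and $E$ to the database. By Jensen's inequality, the variable contributes at most
$$\frac{64B\log|F|}N+\frac3N$$
to the excess. Summing over the $n$ variables completes the proof. ∎
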